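# Hausdorff Sketches for Trajectories via Pooled Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Phillips and Tang represent a trajectory by its distances to a set of landmarks. We show that pooling such distances gives short vectors that capture the continuous Hausdorff distance. For unions of $k$ segments in $[0,L]^d$, and distances at least $\rho$, we construct an embedding into $\ell_\infty$ with distortion $3+\varepsilon$ and $(k\log(L/\rho))^{O(1)}(2/\varepsilon)^{O(d)}$ coordinates. The constant 3 is sharp. Every fixed smaller distortion needs $\Omega(L/\rho)$ coordinates in $\ell_\infty$, already for planar trajectories with three segments.

In fixed dimension, landmarks chosen from the data remove $L/\rho$ from the search problem. For $n$ unions of $k$ simplices and $0<\alpha\le1$, we obtain deterministic $O(\alpha^{-1}\log\log k)$-approximate near neighbor search on a real RAM, with space $O(n^{1+\alpha}+nk)$ and query time $k^{O(1)}\log n$. The same landmarks give Euclidean vectors with average distortion $O(\log k)$, which is optimal for planar trajectories.

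## 1 Introduction

Most tools for data analysis expect vectors, and a trajectory is not a vector. Phillips and Tang [PT18] bridge this gap by recording, for each landmark $q$ in a set $Q$, the distance
$$v_q(A)=\min_{p\in A}\|p-q\|$$
to the trajectory $A$. Their distance $\mathtt d_Q$ is the normalized Euclidean distance between these vectors. In their experiments, queries under $\mathtt d_Q$ are orders of magnitude faster than those reported for a system that uses the Hausdorff distance. However, the two methods answer different questions.

The Hausdorff distance is itself a landmark distance, with every point as a landmark:
$$d_H(A,B)=\sup_q|v_q(A)-v_q(B)|.$$
This paper asks how far that infinite vector can be compressed, and whether the result supports fast search with a guarantee for $d_H$.

**Key properties of a sketch.** As in [PT18], a trajectory is treated as a continuous set of points. Let $\Gamma_k$ consist of the nonempty unions of at most $k$ segments in $\mathbb R^d$. We call these segments *edges* and their endpoints *vertices*. Let $\mathcal S_k\supseteq\Gamma_k$ consist of the nonempty unions of at most $k$ simplices of any dimensions.

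A vector-valued map $F$ is *non-expanding* if $\|F(A)-F(B)\|_\infty\le d_H(A,B)$ for all $A,B$. Pruning with such a map never discards a true neighbor. It is a *sketch with distortion $c$ at resolution $\rho$* if, in addition,
$$\|F(A)-F(B)\|_\infty\ge d_H(A,B)/c\qquad\text{whenever }d_H(A,B)\ge\rho .$$
For shapes in $[0,L]^d$ we write $\Delta=L/\rho\ge2$. Specifying a coordinate to this resolution takes about $\log\Delta$ bits. A sketch of size $\Delta$ is therefore exponentially large in the input precision.

**Main results.** For $\Gamma_k$ in a cube of fixed dimension $d\ge2$, the size of a sketch has a sharp threshold at distortion 3.

- Distortion $3+\varepsilon$ is achieved by an explicit, data-independent sketch with $(k\varepsilon^{-1}\log\Delta)^{O(1)}$ coordinates (Theorem 6).
- Distortion $c<3$ requires $\Omega((3-c)\Delta)$ coordinates, however they are defined (Theorem 1).

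Next we let the landmarks depend on a set of $n$ shapes in $\mathcal S_k$, still in fixed dimension but with no bounding box. Then $(k/\varepsilon)^{O(1)}$ coordinates filter every Hausdorff ball centered in $\mathcal S_k$, at its exact radius, with no false negatives and at most $\varepsilon n$ false positives (Theorem 7).

These constructions have three applications.

- In fixed dimension, we get $O(\log\log k)$-approximate near neighbor search with polynomial space and query time $k^{O(1)}\log n$ (Theorem 9). Such bounds were known for finite point sets [FI99]. To our knowledge they are new for continuous curves, even in the plane.
- For $\Gamma_k$ in $[0,L]^d$ with $d$ arbitrary, we get a randomized structure. At search radius $r$, its query time is polynomial in $k$, $d$, $\log n$ and $\log(L/r)$, and its approximation is doubly logarithmic in these quantities (Theorem 10).
- In fixed dimension $d\ge2$, the best average distortion of Euclidean vectors is $\Theta(\log k)$ (Theorem 11).

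**Conventions.** Logarithms are base 2, and upper bounds assume $k\ge4$ and $n\ge2$. Running times are for a real RAM with the floor function and roots of bounded-degree polynomials.

We use quantifier elimination in the following form [BPR96]. A formula with $O(1)$ real variables and $m$ polynomials of degree $O(1)$ is equivalent to a Boolean combination of sign conditions on $m^{O(1)}$ polynomials of degree $O(1)$. This combination can be computed in time polynomial in the size of the formula.

## 2 Limits of Short Sketches

### 2.1 Warm Up: Point Landmarks

In the plane, a grid of $O((\Delta/\varepsilon)^2)$ landmarks gives distortion $1+\varepsilon$, because $v_q(A)$ is 1-Lipschitz in $q$.

Point landmarks cannot avoid the factor $\Delta^2$, as an example from [PT19] shows. Take the boundary of a square of side $2\rho$, with and without a segment from a corner to its center. These trajectories are at Hausdorff distance $\rho$, yet every landmark outside the square is equally far from both. Any finite distortion therefore needs $\Omega(\Delta^2)$ point landmarks.

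### 2.2 Distortion Below 3

Below distortion 3, a polynomial dependence on $\Delta$ persists for coordinates of every kind.

**Theorem 1.** *Let $1\le c<3$ and $\Delta\ge24$. Every sketch with distortion $c$ at resolution $\rho$ of the three-segment trajectories in $[0,L]^2$ has $\Omega((3-c)\Delta)$ coordinates.*

*Proof.* Scale so that $\rho=1$, and put $N=\lfloor L/6\rfloor-2$. Consider the trajectories
$$A_i=\langle(0,1),(6i,1),(6i,3),(L,3)\rangle,\qquad 1\le i\le N,$$
$$B_j=\langle(0,0),(6j+6,0),(6j+6,2),(L,2)\rangle,\qquad 0\le j\le N.$$
If $j<i$, each point of either curve is within vertical distance 1 of the other curve, so $d_H(A_i,B_j)\le1$. The point $(6i+3,3)\in A_i$ shows that $d_H(A_i,B_i)\ge3$.

Let $\gamma=3/c-1\in(0,2]$. A *signed coordinate* is a coordinate of the sketch or its negative. Assign to each $i$ a signed coordinate $f$ with $f(A_i)-f(B_i)\ge1+\gamma$. If $i<i'$ receive the same $f$, then
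$$f(A_{i'})\le f(B_i)+1\le f(A_i)-\gamma .$$
All values $f(A_i)$ are within 1 of $f(B_0)$. So each $f$ is assigned to at most $1+2/\gamma\le4/\gamma$ indices, and the sketch has at least $\gamma N/8$ coordinates. ∎

**Remark.** The $A_i$ are pairwise at distance 2. By a volume bound, every constant distortion needs $\Omega(\log\Delta)$ coordinates. Some dependence on $\Delta$ is thus unavoidable when all pairs must be preserved.

## 3 Pooled Landmarks for Trajectories

For a compact set $e$, pool the landmarks on it:
$$g(e,A)=\max_{q\in e}v_q(A).$$
This is 1-Lipschitz in $A$ with respect to $d_H$. Translating $e$ changes it by at most the length of the translation.

We will take $e$ to be a segment and say informally that $A$ covers $e$ when $g(e,A)$ is small. One long edge covers very many short segments. To obtain a sparse vector, we keep a covered segment only where the shape fails to continue straight at the next length scale.

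**Our formulation.** In this section $d$ is arbitrary and all hidden constants are absolute. Fix $0<\varepsilon\le1$ and a distance scale $h\in[\rho/2,\sqrt d\,L]$. Put
$$\theta=\varepsilon/40,\qquad \eta=\theta h,\qquad \sigma=\eta/\sqrt d,\qquad \ell_j=2^j\sigma,$$
$$U_j=\{u\in\sigma\mathbb Z^d:\|u\|_\infty=\ell_j\}.$$

A *stick of level $j$* is a segment $e=x+[0,1]u$ with $x\in\sigma\mathbb Z^d$ and $u\in U_j$, such that $u_a=\ell_j$ and $x_a\in\ell_j\mathbb Z$ for some axis $a$. We call $u$ its direction and write $e(\tau)=x+\tau u$.

The function
$$\psi_j(q,A)=\min_{u\in U_j}g\big(q+[-1,1]u,\;A\big)$$
measures how well $A$ covers a segment of scale $\ell_j$ centered at $q$. It is 1-Lipschitz in $q$ and in $A$. For a stick $e$ of level $j$, define
$$\phi_e(A)=\Big[\min\Big\{\,h-g(e,A),\ \ \tfrac12\max_{q\in e}\big(\psi_{j+1}(q,A)-v_q(A)-\eta\big)\Big\}\Big]_+ ,\tag{1}$$
where $[y]_+=\max(y,0)$. Maxima, minima and half-differences of 1-Lipschitz functions are 1-Lipschitz. Hence so is $\phi_e$.

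Let $J$ be the least integer with $\ell_J\ge L+h$, so $J=O(\log(d\Delta/\varepsilon))$. Let $E_h$ be the set of sticks of level less than $J$ that come within $\eta$ of $[0,L]^d$.

### 3.1 Sparsity Properties

**Lemma 2.** *For every point $q$ and every $u\in U_j$, there is a level-$j$ stick $e$ with direction $\pm u$ that passes within $\eta$ of $q$ and satisfies*
$$g(e,A)\le g(q+[-1,1]u,A)+\eta\qquad\text{for all }A.$$

*Proof.* After negating $u$ if necessary, $u_a=\ell_j$ for some $a$. Choose $\tau\in(-1,0]$ with $(q+\tau u)_a\in\ell_j\mathbb Z$. The segment $q+[\tau,\tau+1]u$ contains $q$ and lies in $q+[-1,1]u$. Rounding its first endpoint down to $\sigma\mathbb Z^d$ translates it by at most $\eta$ and makes it a stick. ∎

Put $R_j=4(h+\sqrt d\,\ell_j)$.

**Lemma 3.** *Let $B\in\Gamma_k$ and $z\in\mathbb R^d$. The ball of radius $R_j$ about $z$ contains at most $k^{O(1)}\theta^{-O(d)}$ level-$j$ sticks $e$ with $g(e,B)\le4h$. They can be listed within the same time bound.*

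*Proof.* There are $O(d^{3/2}/\theta)$ choices for the axis $a$ and the value $x_a$. Fix them. We locate two well-separated points of $e$ and then recover its endpoints.

For each edge $s$ of $B$, the parameters $\tau$ with $v_{e(\tau)}(s)\le4h$ form a closed interval, by convexity. These intervals cover $[0,1]$. So some edge $s$ is within $4h$ of $e(\tau)$ throughout an interval $I\subseteq[0,1/3]$ of length at least $1/(3k)$. Choose a multiple $\tau_1$ of $1/(3k)$ in $I$, and a point $y\in s$ within $4h$ of $e(\tau_1)$.

There are $O(k^2)$ choices for $(s,\tau_1)$. We claim that each choice confines $y$ to a known piece of $s$ of length $O(k\sqrt d\,h)$.

*Case 1: $\ell_j\le48kh$.* The point $y$ is within $R_j+4h=O(k\sqrt d\,h)$ of $z$, which proves the claim.

*Case 2: $\ell_j>48kh$.* Take two points of $s$ within $4h$ of the two ends of $e(I)$. Their difference is $|I|u+w$, where $\|w\|\le8h\le|I|\ell_j/2$. This difference has $a$-component at least $|I|\ell_j/2$ and length at most $|I|\ell_j(\sqrt d+1/2)$. So a unit direction of $s$ has $a$-component at least $1/(3\sqrt d)$. The condition $|y_a-x_a-\tau_1\ell_j|\le4h$ now confines $y$ to a piece of length at most $24\sqrt d\,h$.

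By the claim, $e(\tau_1)$ lies in one of $O(k\sqrt d)$ known balls of radius $5h$. The same argument applies to a parameter $\tau_2\in[2/3,1]$. Since $\tau_2-\tau_1\ge1/3$, the two parameters and the two balls determine both endpoints of $e$ to within $O(h)$.

By volume, a ball of radius $O(h)$ contains $\theta^{-O(d)}$ points of $\sigma\mathbb Z^d$, and they can be enumerated coordinate by coordinate. Multiplying the numbers of choices proves the bound. Testing each candidate gives the list. ∎

**Lemma 4.** *For $B\in\Gamma_k$, at most $S=k^{O(1)}\theta^{-O(d)}\log\Delta$ sticks $e\in E_h$ have $\phi_e(B)>0$. These sticks and their values can be computed in time $S^{O(1)}$.*

*Proof.* Suppose $e$ has level $j$ and $\phi_e(B)>0$. Then $g(e,B)<h$, and some $q\in e$ satisfies
$$\psi_{j+1}(q,B)>v_q(B)+\eta.\tag{2}$$
Let $p$ be a point of $B$ nearest to $q$, and let $s$ be an edge containing $p$.

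Suppose both ends of $s$ were at distance at least $\sqrt d\,\ell_{j+1}$ from $p$. Then $s$ would contain $p+[-1,1]w$ for some $w$ with $\|w\|_\infty=\ell_{j+1}$. Rounding the coordinates of $w$ toward zero gives $u\in U_{j+1}$ with $\|u-w\|\le\eta$. Every point of $q+[-1,1]u$ would be within $\|q-p\|+\eta$ of $s$, contradicting (2).

Thus all of $e$ lies within $h+3\sqrt d\,\ell_j\le R_j$ of a vertex of $B$. Applying Lemma 3 at the at most $2k$ vertices and the $J$ levels bounds and lists the candidates.

It remains to evaluate (1) for a candidate with $g(e,B)<h$. Capping $\psi_{j+1}$ at $3h+\eta$ does not change the value, because the second term of the minimum exceeds $h$ if the cap applies anywhere.

Below the cap, Lemma 2 shows that a minimizing $u$ is, up to sign, the direction of a level-$(j+1)$ stick $e'$ with $g(e',B)\le3h+2\eta\le4h$. This stick lies within $R_{j+1}$ of $e(0)$. So Lemma 3 lists all the directions needed.

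For each listed $u$, the squared distance from $e(\tau)+\tau'u$ to an edge is piecewise quadratic in $(\tau,\tau')$, with at most three pieces. We compute $\phi_e(B)$ by eliminating $\tau'$ separately for each $u$, and then eliminating $\tau$. Each elimination has $O(1)$ variables, regardless of $d$. ∎

### 3.2 Distortion Properties

The features that survive still detect every difference at scale $h$.

**Lemma 5.** *Let $A,B\subseteq[0,L]^d$ be nonempty and compact, and suppose $p\in A$ has $v_p(B)\ge h+\eta$. Then some $e\in E_h$ has $\phi_e(A)\ge h/3-2\eta$ and $\phi_e(B)=0$.*

*Proof.* Since $p\in A$, we have $\psi_0(p,A)\le\eta\le2h/3$. Since $A$ lies in the cube, $\psi_J(p,A)\ge\ell_J-L\ge h$. Hence some $j<J$ satisfies
$$\psi_j(p,A)\le 2h/3<\psi_{j+1}(p,A).$$

Lemma 2 gives a level-$j$ stick $e\in E_h$ with $g(e,A)\le2h/3+\eta$, and a point $q\in e$ with $\|q-p\|\le\eta$. The first term of the minimum in (1) is at least $h/3-\eta$. Also $\psi_{j+1}(q,A)>2h/3-\eta$ and $v_q(A)\le\eta$, so the second term is at least $h/3-3\eta/2$.

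Finally, $g(e,B)\ge v_q(B)\ge h$, so $\phi_e(B)=0$. ∎

**Theorem 6.** *For $0<\varepsilon\le1$, the shapes of $\Gamma_k$ in $[0,L]^d$ have a sketch with distortion $3+\varepsilon$ at resolution $\rho$ and*
$$M=(k\log\Delta)^{O(1)}(2/\varepsilon)^{O(d)}$$
*coordinates. It is deterministic, does not depend on any data set, and can be evaluated in time $M^{O(1)}$.*

*Proof.* *Step 1: the coordinates.* Use the scales $h=(\rho/2)(1+\theta)^i\le\sqrt d\,L$ for $i\ge0$. There are $O(\varepsilon^{-1}\log(d\Delta))$ of them.

At each scale, encode the endpoints of each stick in $E_h$ as an integer label with $b=O(d\log(d\Delta/\varepsilon))$ bits. For each of the first $Sb+1$ primes $\pi$ and each residue $m$, create the coordinate
$$F_{h,\pi,m}(A)=\max\{\phi_e(A): e\in E_h,\ \operatorname{label}(e)\equiv m \pmod\pi\},$$
where an empty maximum is 0. Each coordinate is 1-Lipschitz, and their number is as stated. Evaluation needs only the nonzero features, which Lemma 4 supplies.

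*Step 2: a separating stick.* Let $D=d_H(A,B)\ge\rho$. After exchanging $A$ and $B$ if necessary, some $p\in A$ has $v_p(B)=D$. Choose the scale with
$$(1+\theta)h\le D<(1+\theta)^2h,$$
and take $e$ from Lemma 5.

*Step 3: a separating coordinate.* At most $S$ sticks $e'\in E_h$ have $\phi_{e'}(B)>0$, and $e$ is not among them. For each such $e'$, at most $b$ primes divide $\operatorname{label}(e)-\operatorname{label}(e')$. So one of our primes separates $e$ from all of them.

The corresponding coordinate is 0 at $B$. At $A$ it is at least
$$\Big(\frac13-2\theta\Big)h\ \ge\ \frac{1-6\theta}{3(1+\theta)^2}\,D\ \ge\ \frac{D}{3+\varepsilon}.\qquad∎$$

**Remark.** The constant 3 comes from balancing the two terms in (1). If we stop lengthening the segment at tolerance $x$, those terms are about $h-x$ and $x/2$. They agree at $x=2h/3$. By Theorem 1, no short sketch can do better.

## 4 Landmarks Chosen from the Data

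We now remove the bounding box and the resolution, and allow general simplices. In this section $d$ is fixed, and hidden constants may depend on it.

We need two standard facts. Fix $N$ and let $0<\beta\le1/2$. A *cell* is a subset of $\mathbb R^N$ defined by $O(1)$ linear equations and strict linear inequalities. A hyperplane *crosses* a cell if it meets the cell without containing it.

- **Cuttings [Cha93].** Given $m$ hyperplanes, $\mathbb R^N$ can be covered by $\beta^{-O(1)}$ cells, each crossed by at most $\beta m$ of them. The cells are the relatively open faces of the simplices of a $\beta$-cutting.
- **Partitions [Mat92].** Given $m$ points, there are $\beta^{-O(1)}$ cells and an assignment of each point to a cell containing it, such that the cells crossed by any one hyperplane are assigned at most $\beta m$ points in total.

Both constructions allow repetitions in the input and take deterministic time $m\beta^{-O(1)}$.

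**Theorem 7.** *Fix $d$. Let $\mathcal D$ be a list of $n$ shapes in $\mathcal S_k$, and let $0<\varepsilon\le1/2$. In deterministic time $n(k/\varepsilon)^{O(1)}$ one can construct a non-expanding map $F:\mathcal S_k\to\mathbb R^M$, with $M=(k/\varepsilon)^{O(1)}$, such that for every $B\in\mathcal S_k$ and every $t>0$,*
$$\#\{A\in\mathcal D:\ \|F(A)-F(B)\|_\infty<t\le d_H(A,B)\}\le\varepsilon n .$$
*Each coordinate is described by $O(1)$ numbers and can be evaluated in time $k^{O(1)}$.*

*Proof.* Describe a simplex $e$ by $d+1$ points, not necessarily distinct. Let $E(A)$ be the simplices of $A$. Then $g(e,A)=0$ for $e\in E(A)$, and
$$d_H(A,B)=\max\Big\{\max_{e\in E(B)}g(e,A),\ \max_{e\in E(A)}g(e,B)\Big\}.\tag{3}$$
The argument works in the parameter space of a single simplex, whose dimension does not depend on $k$.

*Step 1: linearization.* The condition $g(e,A)\ge t$ says that some convex combination of the points describing $e$ has distance at least $t$ from every simplex of $A$. This is a formula with $O(1)$ variables and $O(k)$ polynomials of bounded degree. By quantifier elimination, its truth is determined by the signs of at most $K=k^{O(1)}$ polynomials of bounded degree in $(e,t)$.

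Let $\lambda(e,t)\in\mathbb R^N$, with $N=O(1)$, list the monomials up to that degree. The nonconstant polynomials of $A$ become hyperplanes in $\mathbb R^N$. If none of them crosses a cell, the condition has a single truth value on the preimage of that cell.

For a set $Z$ of pairs $(e,t)$, define
$$f_Z(A)=\inf_{(e,t)\in Z}\big(g(e,A)-t\big).$$
If $f_Z$ is finite at one shape, it is finite everywhere and 1-Lipschitz. Below we discard any $f_Z$ that is infinite. Put $\beta=\varepsilon/(2kK)$.

*Step 2: witnesses in $B$.* Construct a cutting for the at most $nK$ hyperplanes of the data. For each cell $C$, use the coordinate $f_Z$ with $Z=\lambda^{-1}(C)$.

Fix $B$ and $t$. For each $e\in E(B)$, choose a cell containing $\lambda(e,t)$. Call $A\in\mathcal D$ exceptional if one of its hyperplanes crosses a chosen cell. There are at most $k\beta nK=\varepsilon n/2$ such shapes.

Suppose $A$ is not exceptional and $g(e,A)\ge t$ for some $e\in E(B)$. Then $g(e',A)\ge t'$ for every $(e',t')$ in the corresponding set $Z$. Hence $f_Z(A)\ge0$, so $f_Z$ was not discarded. On the other hand, $f_Z(B)\le g(e,B)-t=-t$.

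*Step 3: witnesses in $A$.* Construct a partition of the at most $nk$ points $\lambda(e,0)$, where $e\in E(A)$ and $A\in\mathcal D$. For each cell $C$, use the coordinate $f_Z$ with $Z=\{(e,0):\lambda(e,0)\in C\}$.

Substitute the fixed value $t$ into the polynomials of $B$. They become affine functions of $\lambda(e,0)$ and define at most $K$ hyperplanes. Call $A$ exceptional also if one of its simplices is assigned to a cell crossed by one of these hyperplanes. This adds at most $K\beta nk=\varepsilon n/2$ shapes.

Suppose $A$ is not exceptional and $g(e,B)\ge t$ for some $e\in E(A)$. The cell assigned to $e$ gives $f_Z(A)=0$ and $f_Z(B)\ge t$.

*Step 4: conclusion.* By (3), each non-exceptional $A$ with $d_H(A,B)\ge t$ differs from $B$ by at least $t$ in some coordinate.

Each set $Z$ has constant description size. The condition $f_Z(A)\ge y$ is therefore a formula with $O(1)$ variables and $O(k)$ polynomials of bounded degree. Quantifier elimination tests finiteness and evaluates $f_Z$ in time $k^{O(1)}$. ∎

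## 5 Trajectory Analysis via the New Sketches

### 5.1 Related Sketches and Search Structures

The closest earlier work is by Farach-Colton and Indyk [FI99], on the Hausdorff distance between finite point sets. In fixed dimension they obtain distortion $1+\varepsilon$ in $\ell_\infty$, with a number of coordinates polynomial in the set size and $\log\Delta$. They then apply Indyk's search structure for $\ell_\infty$ [Ind01]. Compressing sparse distance features by taking maxima, as in Theorem 6, is their idea. Applying their result to a curve takes on the order of $k\Delta$ sample points. Theorem 1 shows that their guarantee cannot hold for curves.

Phillips and Tang [PT19] approximate $\mathtt d_Q$ on planar trajectories with $\tilde O(\Delta k^3/\varepsilon^2)$ sampled landmarks. Hausdorff balls around curves have been studied through polynomial predicates [DNPP21, BCDH23]. Point location among polynomials in all the coordinates of a curve puts $k$ in the exponent of the space bound. Theorem 7 avoids this by treating one simplex at a time.

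Our sticks are a variant of the beamlets of Donoho and Huo [DH02]. Testing straightness at every scale is in the spirit of Jones [Jon90]. The use of cells in Theorem 7 is related to the homogeneous sets for semialgebraic relations of Alon et al. [APPRS05]. Random projection of curves, used in Section 5.3, is treated generally in [ELM26].

### 5.2 Near Neighbor Search in Fixed Dimension

Fix a radius $r>0$. A *$c$-approximate near neighbor structure* returns a data shape within $cr$ of the query whenever some data shape is within $r$.

Theorem 7 preserves only most of the far pairs, so one sketch cannot serve the whole search. We choose new landmarks at every node of a search tree. The splitting rule is Indyk's [Ind01], and we include its proof.

**Lemma 8.** *Consider $n$ vectors in $\mathbb R^M$, let $\alpha>0$, and put $H=\lceil\log_{1+\alpha}\log(8M)\rceil$. At least one of the following holds.*

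1. *At least $3n/4$ of the vectors lie in an $\ell_\infty$ ball of radius $2Hr$.*
2. *There are a signed coordinate $f$ and a number $\tau$ such that the fraction $a$ of vectors with $f\le\tau+r$ and the fraction $b$ with $f>\tau-r$ satisfy*
$$0<a,b\le1-\frac1{8M},\qquad a^{1+\alpha}+b^{1+\alpha}\le1 .$$

*Proof.* Translate so that 0 is a median of each coordinate. Suppose more than $n/4$ vectors have $\ell_\infty$ norm greater than $2Hr$. Then some signed coordinate $f$ has $b_H>1/(8M)$, where $b_j$ denotes the fraction of vectors with $f>2jr$. Also $b_0\le1/2$.

If $b_{j+1}<b_j^{1+\alpha}$ held for every $j<H$, we would have $b_H\le2^{-(1+\alpha)^H}\le1/(8M)$. So $b_j^{1+\alpha}\le b_{j+1}$ for some $j<H$. Take $\tau=(2j+1)r$. Then $a=1-b_{j+1}$ and $b=b_j$ satisfy the required inequalities. ∎

**Theorem 9.** *Fix $d$, and let $0<\alpha\le1$. For $n$ shapes in $\mathcal S_k$ and queries in $\mathcal S_k$, there is a deterministic near neighbor structure for $d_H$ with*

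- *approximation $O(\alpha^{-1}\log\log k)$,*
- *space $O(n^{1+\alpha}+nk)$,*
- *query time $k^{O(1)}\log n$, and*
- *construction time $n^{1+\alpha}k^{O(1)}\log n$.*

*Proof.* At a node holding $m\ge1$ shapes, apply Theorem 7 to those shapes with $\varepsilon=1/4$. Pad with zeros so that all nodes use the same $M=k^{O(1)}$. Apply Lemma 8 to the resulting vectors.

*Case 1: a ball.* Choose a data shape $C$ whose vector lies in the ball. At least $3m/4$ shapes $A$ have $\|F(A)-F(C)\|_\infty\le4Hr$. By Theorem 7 with $t=(4H+1)r$, at least $m/2$ shapes have $d_H(A,C)<(4H+1)r$. Store a pointer to $C$, remove all such shapes, and recurse on the rest if any remain.

A query $B$ returns $C$ if $d_H(B,C)\le(4H+2)r$. Otherwise no removed shape is within $r$ of $B$, and the query continues to the child.

*Case 2: a split.* Store $f$ and $\tau$, and recurse on the shapes with $f\le\tau+r$ and on those with $f>\tau-r$. A query $B$ enters the first child if $f(B)\le\tau$, and the second otherwise. Since $f$ is 1-Lipschitz, that child retains every shape of the node within $r$ of $B$.

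The approximation is therefore $4H+2=O(\alpha^{-1}\log\log k)$.

Each child holds at most a $1-1/(8M)$ fraction of its parent's shapes, so the depth is $O(M\log n)$. A query follows one path and spends time $k^{O(1)}$ per node.

By induction, a subtree on $m$ shapes has at most $2m^{1+\alpha}-1$ nodes. In Case 1 this uses that the child has at most $m/2$ shapes. In Case 2 it uses $a^{1+\alpha}+b^{1+\alpha}\le1$. Each node stores $O(1)$ numbers, which gives the space bound. The same inequalities show that the nodes at any one depth hold at most $n^{1+\alpha}$ shapes in total, which gives the construction time. ∎

**Remark.** The factor $\log\log k$ matches Indyk's bound for $\ell_\infty$, which is a special case of this problem. Given $x\in[0,W]^m$, draw a horizontal base with $m$ vertical teeth spaced $W$ apart, the $i$th of height $x_i$. This *comb* is a trajectory with at most $3m$ segments, and two combs are at Hausdorff distance exactly $\|x-x'\|_\infty$. Any improvement in the order of the approximation would thus carry over to $\ell_\infty$, where decision-tree lower bounds are known [ACP08].

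**Remark.** The proofs of Theorems 7 and 9 also apply to any fixed metric whose domain and distance function are semialgebraic. Take $E(A)=\{A\}$ and let $g$ be the metric. Every such metric has a constant-factor near neighbor structure with space $O(n^{1+\alpha})$ and query time $O(\log n)$. The constants depend on the metric and on $\alpha$.

### 5.3 Near Neighbor Search in High Dimension

The dependence on $d$ in Theorem 6 is single-exponential, so random projection makes it polynomial for search.

**Theorem 10.** *Let $d$ be arbitrary, $0<\alpha\le1$ and $0<r\le L/2$. Put $\Lambda=k\log n\log(dL/r)$. For $n$ data shapes and queries in $\Gamma_k$, all inside $[0,L]^d$, there is a randomized near neighbor structure for $d_H$ with approximation $O(\alpha^{-1}\log\log\Lambda)$, space $O(n^{1+\alpha})+nd\Lambda^{O(1)}$ and query time $d\Lambda^{O(1)}$. Each fixed query succeeds with probability at least $2/3$.*

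*Proof.* Let $T=\lceil\log(6n)\rceil$. Choose independent $d'\times d$ matrices $G_1,\dots,G_T$ with independent uniform entries $\pm1/\sqrt{d'}$. By [Ach03] and a constant-size net, such a matrix preserves all lengths in a fixed three-dimensional subspace within a factor 2, except with probability $O(e^{-\Omega(d')})$.

For $A,B\in\Gamma_k$, all differences between their points lie in $k^2$ linear subspaces of dimension at most 3. So we can choose $d'=O(\log(kT))$ such that each $G_i$ preserves $d_H(A,B)$ within a factor 2, except with probability $1/(6T)$.

The projected shapes lie in a cube of side $2dL$. Apply Theorem 6 there with $\varepsilon=1$ and $\rho=r$. Concatenate the $T$ sketches into a vector $V(A)$ with $\Lambda^{O(1)}$ coordinates. Build the tree of Theorem 9 directly on these vectors, using the $\ell_\infty$ distance, the identity in place of $F$, and radius $2r$. It has approximation $c=O(\alpha^{-1}\log\log\Lambda)$.

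Fix a query $B$ and a data shape $A^*$ within $r$ of it. Each of the following events has probability at least $5/6$:

- all $T$ matrices preserve $d_H(A^*,B)$ within a factor 2;
- for every data shape $A$, some matrix preserves $d_H(A,B)$ within a factor 2.

On the first event, $\|V(A^*)-V(B)\|_\infty\le2r$. The tree therefore returns a shape $A$ with $\|V(A)-V(B)\|_\infty\le2cr$. On the second event, either $d_H(A,B)<2r$, or Theorem 6 gives $\|V(A)-V(B)\|_\infty\ge d_H(A,B)/8$. In both cases $d_H(A,B)\le16cr$. ∎

### 5.4 Euclidean Vectors

Methods such as $k$-means need Euclidean vectors. Say that a map $\Phi$ has *average distortion $c$* on $\mathcal D$ if $\|\Phi(A)-\Phi(B)\|_2\le d_H(A,B)$ for all shapes, and
$$\sum_{A,B\in\mathcal D}\|\Phi(A)-\Phi(B)\|_2^2\ \ge\ c^{-2}\sum_{A,B\in\mathcal D}d_H(A,B)^2 .$$

**Theorem 11.** *Fix $d\ge2$. For every finite $\mathcal D\subset\mathcal S_k$, there is a map from $\mathcal S_k$ into Euclidean space of dimension $k^{O(1)}$ with average distortion $O(\log k)$ on $\mathcal D$. Some sets of planar $k$-segment trajectories require average distortion $\Omega(\log k)$ in every Euclidean space.*

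*Proof.* Let $A,B$ be independent and uniform in $\mathcal D$.

*Step 1: an average bound in $\ell_\infty$.* Choose a smallest closed ball that is centered at a data shape and contains at least half of $\mathcal D$. Call its center $C$ and its radius $R$. Then $R$ is a median of $d_H(\cdot,C)$, and minimality gives $\Pr[d_H(A,B)\ge R]\ge1/2$. Theorem 7 with $\varepsilon=1/4$ therefore gives
$$\Pr\big[\|F(A)-F(B)\|_\infty\ge R\big]\ge1/4.$$

Subtract a median from each coordinate of $F$, and append the coordinate $d_H(\cdot,C)-R$. Call the resulting non-expanding map $y$, and let $M=k^{O(1)}$ be its dimension. Put $V=\mathbb E\|y(A)\|_\infty^2$. Then $R^2/4\le\mathbb E\|y(A)-y(B)\|_\infty^2\le4V$, and so
$$\mathbb E\,d_H(A,B)^2\le4\,\mathbb E\,d_H(A,C)^2\le8(R^2+V)\le136V.\tag{4}$$

*Step 2: passing to $\ell_2$.* We use the rescaled Mazur map of Kush, Nikolov and Tang [KNT21], who made a theorem of Naor [Nao14] explicit. Let $p=2+\log M$, so that $\|z\|_p\le2\|z\|_\infty$. Define $\mu(0)=0$ and
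$$\mu(z)_i=\|z\|_p^{1-p/2}\operatorname{sign}(z_i)|z_i|^{p/2}.$$
This map is homogeneous of degree one, and $\|\mu(z)\|_2=\|z\|_p$. At $\|z\|_p=1$, its derivative in direction $u$ has Euclidean norm at most
$$\Big(\frac p2-1\Big)\|u\|_p+\frac p2\Big(\sum_i|z_i|^{p-2}u_i^2\Big)^{1/2}\le p\|u\|_p,$$
by Hölder's inequality. Hence $\Phi=\mu(y)/(2p)$ does not expand $d_H$.

Each coordinate of $\Phi$ has median 0. Given $A$, with probability at least $1/2$ we have $\Phi_i(A)\Phi_i(B)\le0$, and then $|\Phi_i(A)-\Phi_i(B)|\ge|\Phi_i(A)|$. Summing over $i$,
$$\mathbb E\|\Phi(A)-\Phi(B)\|_2^2\ge\tfrac12\mathbb E\|\Phi(A)\|_2^2\ge \frac{V}{8p^2}.$$
With (4), this proves the upper bound.

*Step 3: the lower bound.* Take a constant-degree expander on $m=\Theta(k)$ vertices, with $3m\le k$. Its distance vectors embed it isometrically in $\ell_\infty^m$, and combs turn those vectors into planar trajectories. Its mean squared distance is $\Omega(\log^2m)$. By the spectral gap, every non-expanding Euclidean image has mean squared distance $O(1)$ [LLR95]. ∎

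## 6 Conclusion and Discussion

Pooling reduces the dependence of a landmark sketch on the resolution from polynomial to polylogarithmic. For the Hausdorff distance between trajectories, sketched in $\ell_\infty$, this is possible at every fixed distortion above 3 and impossible at every fixed distortion below 3. In fixed dimension, choosing landmarks from the data removes the resolution from near neighbor search and from average Euclidean distortion.

We have not optimized the polynomial exponents, and we make no claim about practical speed. We leave open the sketch size at distortion exactly 3, and the corresponding threshold for triangulated surfaces.
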